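# Optimal Convergence Rates for Empirical Equilibria of Generalized Second Price Auctions

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how fast the empirical bidding function of a generalized second price auction, computed from $n$ sampled valuations, converges to the symmetric Bayes-Nash equilibrium. With $N$ advertisers and $S<N$ slots, its uniform error is at most $25N\sqrt{S\log(8/\delta)/((N-S)n)}+O(\log n/n)$ with probability $1-\delta$, for every continuous distribution on $[0,1]$. This removes all three assumptions from the convergence theorem of Mohri and Muñoz Medina (2015), eliminates a factor $\log^3 n$, and replaces an exponential dependence on $N$ by a polynomial one in the leading term. We prove that this term is minimax optimal in $n$, $\delta$, $N$ and $S$ simultaneously. We also show that the empirical bidding function is in general not an exact equilibrium of the empirical auction. Finally, for bounded densities, we prove that all exact symmetric equilibria of that auction, including mixed and inefficient ones, converge at the optimal rate $n^{-1/2}$.

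## 1 INTRODUCTION

Search engines commonly sell ad slots through the Generalized Second-Price (GSP) auction. Advertisers are ordered by their bids, and each winner pays the next bid in the order for every click. Truthful bidding is in general not optimal in this auction, so predictions of its outcome rest on an equilibrium model.

Edelman et al. (2007) and Varian (2007) studied the equilibria that arise when valuations are public. Gomes and Sweeney (2014) treated private i.i.d. valuations and described the efficient symmetric equilibrium by an integral equation. Lucier et al. (2012) proved revenue guarantees in both settings. The Bayesian analyses suppose that advertisers know the distribution of valuations, although in practice they can only estimate it. Mohri and Muñoz Medina (2015) therefore asked whether the equilibrium computed from a sample is close to the true one. Their main theorem gives a positive answer under three assumptions, one of which concerns the random solution itself.

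Here we prove a sharp version of that theorem without these assumptions, and extend it to exact equilibria. Section 2 fixes the model and Section 3 reviews earlier results. Section 4 derives a formula for the bidding function and relates it to the discrete system of Mohri and Muñoz Medina. Section 5 contains our main results: the improved convergence bound, a matching lower bound, and a guarantee for every symmetric equilibrium of the empirical auction. The longer proofs are in the Appendix.

## 2 MODEL

There are $N\ge2$ advertisers and $S\le N$ slots with position factors $1\ge c_1>\dots>c_S>0$. We set $c_s=0$ for $s>S$. Ranking is by bid, ties are broken uniformly at random, and there is no reserve price. An advertiser with valuation $v$ in slot $s$ has utility $c_s(v-B')$, where $B'$ is the next bid, or $0$ if there is none. Bids range over $[0,1]$ unless stated otherwise.

Valuations are i.i.d. with a continuous distribution function $F$ on $[0,1]$ and quantile function $Q(u)=\inf\{v:F(v)\ge u\}$. Let $v_1<\dots<v_n$ be an ordered i.i.d. sample from $F$, with empirical distribution $\widehat F$. Its quantile function $\widehat Q$ equals $v_i$ on $I_i=(\frac{i-1}n,\frac in]$. In the *discrete auction*, valuations are i.i.d. from $\widehat F$. The letter $C$ denotes constants that depend only on $N$ and the position factors, and may change from line to line.

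Suppose all advertisers use the same, possibly mixed, strategy, and let $b$ be the quantile function of a bid. To each bid $B$ associate the interval
$$J(B)=[\Pr(\text{bid}<B),\ \Pr(\text{bid}\le B)].$$
Tie-breaking can be implemented by giving each advertiser a *rank* drawn uniformly from this interval. Ranks are then i.i.d. uniform, and rank $u$ bids $b(u)$. For $0\le t\le u\le1$ define
$$z_s(u)=\tbinom{N-1}{s-1}(1-u)^{s-1}u^{N-s},\qquad \pi_s(u,t)=(N-1)\tbinom{N-2}{s-1}(1-u)^{s-1}t^{N-1-s},$$
with $\pi_0=\pi_N=0$. Rank $u$ obtains slot $s$ with probability $z_s(u)$. It does so with the next rank in $dt$ with probability $\pi_s(u,t)\,dt$. Put $x=\sum_sc_sz_s$ and $K=\sum_sc_s\pi_s$. The expected utility of bidding $B$ with valuation $v$ is then the average over $J(B)$ of
$$U_v(u)=v\,x(u)-(Vb)(u),\qquad (Vb)(u)=\int_0^uK(u,t)b(t)\,dt.\tag{1}$$
An average over a single point means the value at that point.

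## 3 PREVIOUS WORK

Gomes and Sweeney (2014) showed that the bidding function $\beta$ of an efficient symmetric equilibrium is strictly increasing and that $b=\beta\circ Q$ solves
$$(Vb)(u)=\int_0^ux'(t)Q(t)\,dt.\tag{2}$$
They also proved that their model has no inefficient symmetric equilibrium.

Mohri and Muñoz Medina (2015) derived the analogous condition for a pure efficient equilibrium of the discrete auction. It is the triangular system
$$\mathbf M\boldsymbol\beta=\mathbf u,\qquad \mathbf u_i=\sum_sc_s\Big(\widehat z_s(v_i)v_i-\sum_{j\le i}z_s\big(\tfrac{j-1}n\big)(v_j-v_{j-1})\Big).\tag{3}$$
Here $v_0=0$, and $c_s$ multiplies both terms, as in their derivation. Under the efficient allocation, $\widehat z_s(v_i)$ is the probability that valuation $v_i$ obtains slot $s$, and $\mathbf M_{ij}(s)$ is the probability that it does so with valuation $v_j$ ranked next. The matrix $\mathbf M=\sum_sc_s\mathbf M(s)$ has a positive diagonal, and the *empirical bidding function* is $\widehat\beta(v_i)=\boldsymbol\beta_i$.

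Their Theorem 3 states that, with probability $1-\delta$,
$$\max_i|\widehat\beta(v_i)-\beta(v_i)|=O\Big(\frac{\log^{N/2}(2/\delta)\,\log^3(n/\delta)}{f_{\min}^3\sqrt n}\Big).\tag{4}$$
It assumes that $F$ has a density bounded below by $f_{\min}>0$, that $\beta$ is twice continuously differentiable, and that $\boldsymbol\beta$ satisfies $0\le\boldsymbol\beta_i\le v_i$ and has increments $O(n^{-1/2})$. The last assumption was supported by simulation. We know of no later improvement of (4) and of no lower bound.

Fu and Lin (2020) showed that $\widetilde O(N/\epsilon^2)$ samples suffice to transfer monotone approximate equilibria between the empirical and the true first-price or all-pay auction. Their guarantee concerns utilities and does not bound the distance between strategies.

We borrow several tools. Gomes and Sweeney (2014) solve (2) by passing to an equation of the second kind and its resolvent. Chawla et al. (2016) exploit the linear relation between bid and value quantiles in other position auctions. Brunner et al. (2009) analyze Galerkin schemes for first-kind Volterra equations with a convolution kernel that does not vanish on the diagonal. Alternating error recursions are classical for such equations (Linz, 1985). In our problem the kernel may vanish at the origin and the solution has jumps, so we prove the estimates we need directly.

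## 4 BIDDING FUNCTIONS

We first isolate the part of equation (2) that does not depend on the distribution. We then identify (3) as a discretization of that equation.

### 4.1 SOLUTION FORMULA

Define
$$k(u)=K(u,u),\quad L=-\partial_uK,\quad p(u,t)=\frac{L(u,t)}{k(u)},\quad \theta=1-\frac{x'}k,\quad \rho=\max_{s\le S}\frac{c_{s+1}}{c_s}<1,$$
and let $(Pg)(u)=\int_0^up(u,t)g(t)\,dt$. The following facts are verified in Appendix A.

**Lemma 1.** *The kernels $K$ and $L$ are nonnegative, nonincreasing in $u$ and nondecreasing in $t$. On $(0,1]$, $k$ is positive and nondecreasing, and $k(u)/u^{N-2}$ is nonincreasing. Moreover, $0\le p\le N$ and $\int_0^up(u,t)\,dt\le\theta(u)\le\rho$. The integral equals $\theta(u)$ when $S<N$.*

Since $(Vg)'=k\,(g-Pg)$, equation (2) is equivalent, up to null sets, to
$$b=(1-\theta)Q+Pb.\tag{5}$$
By Lemma 1, $P$ is a contraction in the supremum norm, even when $k(0)=0$. So (5) has a unique bounded solution, which we call $TQ$. For $0\le a\le u\le1$, let $Y$ be the solution of
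$$Y(u,a)=1-\theta(u)+\int_a^up(u,t)Y(t,a)\,dt.\tag{6}$$
Iterating this equation from zero gives $1-\rho\le Y\le1$.

**Proposition 1.** *For any distribution $G$ on $[0,1]$ with quantile function $Q_G$,*
$$TQ_G(u)=\int_0^{Q_G(u)}Y(u,G(w))\,dw.$$

*Proof.* By (6), $T$ maps $\mathbb 1_{u>a}$ to $Y(u,a)\mathbb 1_{u>a}$. We have $G(w)<u$ exactly when $w<Q_G(u)$, so $Q_G(u)=\int_0^1\mathbb 1_{u>G(w)}\,dw$. Linearity and Fubini's theorem give the claim. ∎

The continuous solution $\beta$ of (2), and its plug-in estimate, are therefore
$$\beta(v)=\int_0^vY(F(v),F(w))\,dw,\qquad\widetilde\beta(v)=\int_0^vY(\widehat F(v),\widehat F(w))\,dw.\tag{7}$$
We take (7) as the definition of $\beta$ whether or not it is increasing. The function $Y$ does not depend on $F$, so its regularity can replace regularity assumptions on the distribution. For $S<N$ let
$$\sigma=\frac{S(N-S)}{N^2},\qquad\omega(u)=\max\{\sigma,u(1-u)\},\qquad\Lambda=\frac S{\sqrt\sigma}=N\sqrt{\frac S{N-S}}.$$

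**Proposition 2.** *The function $Y$ is $C$-Lipschitz, and continuously differentiable for $u>0$. If $S<N$, then for all position factors,*
$$|\partial_uY(u,a)|\le\frac{3S}{\omega(u)},\qquad|\partial_aY(u,a)|\le\frac{3S}{\omega(a)}.$$

Following Lucier et al. (2012), call the position factors *convex* if $c_s-c_{s+1}$ is nonincreasing in $s$.

**Proposition 3.** *Let $S<N$ and let the position factors be convex. For any distribution $G$ on $[0,1]$, write each valuation as $Q_G(u)$ with $u$ uniform, randomizing at atoms. Then bidding $TQ_G(u)$ is an efficient symmetric equilibrium.*

Both propositions are proved in Appendix B.

### 4.2 THE DISCRETE SYSTEM

Under the efficient allocation, the rank of valuation $v_i$ is uniform on $I_i$. Let $\widehat b$ be the step function equal to $\boldsymbol\beta_i$ on $I_i$. Then $\widehat z_s(v_i)=n\int_{I_i}z_s$ and $(\mathbf M\boldsymbol\beta)_i=n\int_{I_i}V\widehat b$. For $u\in I_i$ we also have
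$$(VT\widehat Q)(u)=\int_0^ux'\widehat Q=x(u)v_i-\sum_{j\le i}x\big(\tfrac{j-1}n\big)(v_j-v_{j-1}).$$
Hence (3) is exactly the piecewise constant Galerkin scheme
$$\int_{I_i}V(\widehat b-T\widehat Q)=0,\qquad i=1,\dots,n.\tag{8}$$
Appendix C proves the following deterministic bound on its error.

**Proposition 4.** *For all $0\le v_1<\dots<v_n\le1$,*
$$\max_i|\widehat\beta(v_i)-\widetilde\beta(v_i)|\le\frac{C\log(2n)}n.$$

## 5 CONVERGENCE OF EMPIRICAL EQUILIBRIA

### 5.1 OPTIMAL RATE

Our first theorem replaces (4).

**Theorem 1.** *Let $S<N$ and let $F$ be any continuous distribution on $[0,1]$. For every $n\ge1$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$\sup_{v\in[0,1]}|\widetilde\beta(v)-\beta(v)|\le25\,\Lambda\sqrt{\frac{\log(8/\delta)}n},\tag{9}$$
$$\max_i|\widehat\beta(v_i)-\beta(v_i)|\le25\,\Lambda\sqrt{\frac{\log(8/\delta)}n}+\frac{C\log(2n)}n.\tag{10}$$
*For $S=N$, both bounds hold with $C$ in place of $25\Lambda$. No constant depends on $F$.*

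When $S\le N/2$ we have $\Lambda\le\sqrt{2SN}$. For $S=1$ bidding is truthful and the error is zero. For every other $S<N$, the leading term can be improved by at most an absolute constant, whatever the estimator.

**Theorem 2.** *For all $2\le S<N$ there are position factors and a family $\mathcal F$ of distributions with the following properties. The densities in $\mathcal F$ are uniformly bounded above and away from zero, and each $F\in\mathcal F$ admits an efficient symmetric equilibrium. For every $\delta\in(0,1/16]$, every $n\ge n_0(N,S,\delta)$ and every estimator $\beta_n$ computed from the sample, some $F\in\mathcal F$ satisfies*
$$\Pr\Big(\max_i|\beta_n(v_i)-\beta(v_i)|\ge10^{-5}\Lambda\sqrt{\frac{\log(1/\delta)}n}\Big)\ge\delta.$$

The proofs are in Appendices E and F.

### 5.2 EXACT EQUILIBRIA

System (3) is only a necessary condition, and Mohri and Muñoz Medina interpret $\widehat\beta$ as an equilibrium provided that one exists. This proviso fails for most $N$ and $S$.

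**Proposition 5.** *If $2\le S\le N-2$ and $n\ge C$, the discrete auction has no pure efficient symmetric equilibrium.*

*Proof.* The lowest-order term of $x$ is a positive multiple of $u^{N-S}$, so $x''>0$ on $I_2$ for $n\ge C$. In such an equilibrium the three lowest valuations bid $B_1<B_2<B_3$. By (1) and Lemma 1, on $I_2$,
$$U_{v_2}'(u)=x'(u)(v_2-B_2)-(B_2-B_1)\int_0^{1/n}L(u,t)\,dt.$$
The integral is positive and nonincreasing in $u$. So $U_{v_2}$ is strictly decreasing on $I_2$ if $v_2\le B_2$, and strictly convex otherwise. In both cases its value at an endpoint exceeds its average, and a bid slightly below or above $B_2$ is profitable. ∎

We therefore allow mixed strategies and inefficient outcomes. We also allow a *tick* $\eta$: bids lie in $\{0,\eta,2\eta,\dots,1\}$ with $1/\eta$ an integer, or in $[0,1]$ when $\eta=0$. For $\eta>0$ the discrete auction is a finite symmetric game, so it has a symmetric equilibrium (Nash, 1951). For $\eta=0$, Proposition 3 provides one when $S<N$ and the position factors are convex.

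**Theorem 3.** *Let $S\le N$. Suppose $F$ has a bounded density $f$ and $\beta$ is nondecreasing on the support of $F$, as it is when the true auction has an efficient symmetric equilibrium. With probability at least $1-\delta$, the following holds for every tick $\eta$, every symmetric Bayes-Nash equilibrium of the discrete auction, and every $i$. The bid $B$ of an advertiser with valuation $v_i$ almost surely satisfies*
$$|B-\beta(v_i)|\le C'\Big(\sqrt{\frac{\log(2/\delta)}n}+\sqrt\eta\Big),$$
*where $C'$ depends only on $N$, the position factors and $\sup f$.*

Thus for $0<\eta\le1/n$, exact symmetric equilibria exist and all of them converge uniformly at rate $n^{-1/2}$. By Theorem 2 this rate is optimal. The main difficulty in the proof, given in Appendix G, is that many valuations may pool on one bid or on a chain of adjacent bids.

## 6 CONCLUSION

We showed that the empirical bidding function of a GSP auction converges for every continuous distribution of valuations, with a leading error term that is minimax optimal in the sample size, the confidence level, and the numbers of advertisers and slots. We also proved convergence of all exact symmetric equilibria of the empirical auction. Some questions remain. Our lower bound is a worst case over position factors, so particular factors may allow a smaller constant. The constants in Proposition 4 and Theorem 3 are not explicit, and we have not treated asymmetric equilibria or reserve prices.

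## A ELEMENTARY CALCULATIONS

Sums below run over $1\le s\le\min(S,N-1)$. Put $j_s=N-1-s$, $\gamma_s=c_{s+1}/c_s$ and $q_s(u)=c_s\pi_s(u,u)/k(u)$, so that $\sum_sq_s=1$. Differentiation gives $z_s'(u)=\pi_s(u,u)-\pi_{s-1}(u,u)$ and $-\partial_u\pi_{s+1}=\partial_t\pi_s=j_s\pi_s/t$. Therefore
$$x'(u)=\sum_s(c_s-c_{s+1})\pi_s(u,u),\qquad L=\sum_s\frac{c_s(s-1)\pi_s}{1-u}=\sum_s\frac{c_{s+1}j_s\pi_s}t.\tag{11}$$
Dividing by $k$, and writing $\kappa_s(u)=q_s(u)\gamma_sj_s/u$, we get
$$\theta=\sum_sq_s\gamma_s,\qquad p(u,t)=\sum_{s:\,j_s\ge1}\kappa_s(u)\,(t/u)^{j_s-1}.\tag{12}$$
The two expressions for $L$ imply
$$(1-u)L\le(S-1)K,\qquad(1-u+t)L\le NK.\tag{13}$$
Integrating $L=\sum_sc_{s+1}\partial_t\pi_s$ gives
$$k(u)-\int_a^uL(u,t)\,dt=\sum_s\big[(c_s-c_{s+1})\pi_s(u,u)+c_{s+1}\pi_s(u,a)\big]\ge K(u,a).\tag{14}$$

*Proof of Lemma 1.* Both $K$ and $L$ are polynomials in $1-u$ and $t$ with nonnegative coefficients. The function $k/(N-1)$ is the expectation of $c_{1+X}$ for $X\sim\mathrm{Bin}(N-2,1-u)$, so it is nondecreasing, and it is positive for $u>0$. The ratio $k(u)/u^{N-2}$ is a polynomial in $(1-u)/u$ with nonnegative coefficients. By (13), $p(u,t)\le p(u,u)\le N$. By (12), $\int_0^up(u,t)\,dt=\sum_{j_s\ge1}q_s\gamma_s$. The only term of $\theta$ that can be missing is $s=N-1$, and it vanishes if $S<N$. ∎

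The functions $q_s$ and $\kappa_s$ are rational and bounded on $(0,1]$. Hence they, $\theta$ and $p(u,u)$ are smooth on $[0,1]$, and (12) gives $|\partial_u^lp|\le Cu^{-l}$ for $l=1,2$. For bounded $g$, it follows that $Pg$ is Lipschitz and that almost everywhere
$$(Pg)'(u)=p(u,u)g(u)+\int_0^u\partial_up(u,t)g(t)\,dt,\qquad|(Pg)'(u)|\le C\sup_{(0,u]}|g|.\tag{15}$$

**Lemma 2.** *If $g$ is bounded on $[a,d]$ and $g(u)\le\int_a^up(u,t)g(t)\,dt$ there, then $g\le0$.*

*Proof.* By Lemma 1, $\sup g^+\le\rho\sup g^+$. ∎

**Lemma 3.** *Let $Z$ be a polynomial of degree less than $N$ on an interval of length $h$. If $Z\ge-M$ and the average of $Z$ is at most $0$, then $|Z'|\le CM/h$ on the interval.*

*Proof.* The average of $|Z|=Z+2Z^-$ is at most $2M$. Rescale to $[0,1]$ and use the equivalence of norms on polynomials of degree less than $N$. ∎

## B SOLUTION PROPERTIES

*Proof of Proposition 2.* Let $R$ be the resolvent of the bounded Volterra kernel $p$, that is, the sum of its iterated kernels. It is nonnegative, bounded, and continuous for $u>0$. It satisfies
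$$R(u,a)=p(u,a)+\int_a^up(u,t)R(t,a)\,dt,\qquad Y(u,a)=1-\theta(u)+\int_a^uR(u,t)(1-\theta(t))\,dt.$$
Together with (6), this shows that $Y$ is continuous, that it is continuously differentiable for $u>0$, and that $|\partial_aY|\le R$. By continuity we may assume $0<a<u<1$ when bounding its derivatives.

*The derivative in $a$.* Suppose $L(u,a)\le MK(u,a)$ for all $u\in[a,m]$. Then (14) gives $p(u,a)\le M(1-\int_a^up(u,t)\,dt)$. Lemma 2 applied to $R(\cdot,a)-M$ shows that $R(\cdot,a)\le M$ on $[a,m]$. By (13) we may take $m=1$ and $M=N/a$, so $R\le N/a$.

We may also take $m=(1+a)/2$ and $M=2(S-1)/(1-a)$. Let $M'=2S/(1-a)$. For $u\ge m$, monotonicity of $p(u,\cdot)$ gives $p(u,a)\le\frac2{1-a}\int_a^mp(u,t)\,dt$. Hence
$$R(u,a)\le M'\int_a^mp(u,t)\,dt+\int_m^up(u,t)R(t,a)\,dt\le M'+\int_m^up(u,t)\big(R(t,a)-M'\big)\,dt.$$
Lemma 2 now gives $R\le2S/(1-a)$ for all $u$. Combining the two bounds, $R=aR+(1-a)R\le3N$. If $S<N$, then $N\le S/\sigma$, and so $R\le3S/\omega(a)$.

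*The derivative in $u$.* By (6) and (12), $1-Y=\sum_sq_s\gamma_sZ_s$, where
$$Z_s=1-j_su^{-j_s}\int_a^ut^{j_s-1}Y(t,a)\,dt\in[0,1],\qquad\partial_uZ_s=\frac{j_s}u(1-Z_s-Y).$$
Thus $|\partial_uY|\le p(u,u)+X$, where $X=\sum_s\gamma_s|q_s'|\le C$. This completes the proof that $Y$ is $C$-Lipschitz.

Now let $S<N$. By (13), $p(u,u)\le\min\{N,S/(1-u)\}\le S/\omega(u)$. With $\bar s=\sum_ssq_s$, logarithmic differentiation gives $q_s'=q_s(\bar s-s)/(u(1-u))$. Therefore
$$u(1-u)X=\sum_s\gamma_sq_s|s-\bar s|\le\min\{S\theta,\ 2(\bar s-1)\}\le S.$$
By (11), $\bar s-1=(1-u)p(u,u)\le N(1-u)$, so $uX\le2N$. We have $j_s\ge N-S$ whenever $\gamma_s>0$, so (12) gives $\theta\le uN/(N-S)$, and hence $(1-u)X\le SN/(N-S)$. Adding these two bounds gives $X\le2N^2/(N-S)=2S/\sigma$. Since also $X\le S/(u(1-u))$, we conclude that $X\le2S/\omega(u)$. ∎

*Proof of Proposition 3.* By (11), $x'/(N-1)$ is the expectation of $c_{1+X}-c_{2+X}$ for $X\sim\mathrm{Bin}(N-2,1-u)$. Convexity therefore gives $x''\ge0$.

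Fix $a>0$, and let $y(u)=Y(u,a)$ for $u\ge a$ and $y(u)=0$ otherwise. Since $k=x'+\int_0^uL(u,t)\,dt$, equation (6) reads
$$x'(u)(1-y(u))=\int_0^uL(u,t)(y(u)-y(t))\,dt,\qquad u\ge a.$$
Differentiating,
$$k(u)y'(u)=x''(u)(1-y(u))+\int_0^u(-\partial_uL(u,t))\Big(y(a)\mathbb 1_{t<a}+\int_{\max(a,t)}^uy'\Big)dt.$$
After division by $k$, this is a Volterra equation of the second kind for $y'$ on $[a,1]$. Its kernel and forcing term are bounded and nonnegative, so its Neumann series gives $y'\ge0$. Thus $Y$ is nondecreasing in $u$, and by continuity this also holds for $a=0$.

Let $b=TQ_G$. For $u'>u$, Proposition 1 now gives
$$b(u')-b(u)\ge(1-\rho)(Q_G(u')-Q_G(u)).$$
So $b$ is the quantile function of the bids, and higher valuations bid strictly more. In particular $Q_G=Q_G(u)$ in the interior of $J(b(u))$. By (2), $U_v'=x'(v-Q_G)$. For $v=Q_G(u)$, the function $U_v$ therefore attains its maximum at every point of $J(b(u))$, and $b(u)$ is a best response. ∎

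## C PROOF OF PROPOSITION 4

Let $h=1/n$, $y=T\widehat Q$, $e=\widehat b-y$ and $m_i=\sup_{(0,ih]}|e|$. Proposition 1 gives $y(ih)=\widetilde\beta(v_i)$, so it suffices to bound $m_n$.

*An alternating recursion.* Put $\xi=e-Pe$, so that $(Ve)'=k\xi$. On $I_i$ consider the weights $(i-nt)k(t)$ and $(nt-i+1)k(t)$. Let $\mu_i^-$ and $\mu_i^+$ be their integrals, and let $\langle\cdot\rangle_i^-$ and $\langle\cdot\rangle_i^+$ be the corresponding weighted averages. Write $D_ig=\langle g\rangle_i^+-\langle g\rangle_i^-$ and $\alpha_i=\langle\xi\rangle_i^-$. Integration by parts and (8) give
$$\mu_i^-\langle\xi\rangle_i^-=-(Ve)((i-1)h),\qquad\mu_i^+\langle\xi\rangle_i^+=(Ve)(ih).$$
Hence $\alpha_1=0$ and $\alpha_{i+1}=-\lambda_i(\alpha_i+D_i\xi)$, where $\lambda_i=\mu_i^+/\mu_{i+1}^-$. Since $k$ is nondecreasing, reflection about $ih$ shows that $0<\lambda_i\le1$. Also $D_i\xi=-D_iy-D_iPe$, because $\widehat b$ is constant on $I_i$. Therefore
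$$\alpha_{i+1}=\sum_{j\le i}(-1)^{i-j}\lambda_j\cdots\lambda_i\,(D_jy+D_jPe).$$
The coefficients alternate in sign, and their absolute values are nondecreasing in $j$ and at most $1$. Their partial sums are thus bounded by $1$. Summation by parts for the terms $D_jy$, and (15) for the terms $D_jPe$, give
$$|\alpha_{i+1}|\le|D_iy|+\sum_{j<i}|D_{j+1}y-D_jy|+Ch\sum_{j\le i}m_j.\tag{16}$$

*The variation of $D_jy$.* The function $y=(1-\theta)\widehat Q+Py$ takes values in $[0,1]$. Its total variation is at most $C$, since $\widehat Q$ is monotone and $Py$ is Lipschitz. Inside each $I_j$ its derivative is
$$g(u)=-\theta'(u)\widehat Q(u)+p(u,u)y(u)+\int_0^u\partial_up(u,t)y(t)\,dt.$$
We have $|g|\le C$, so $|D_jy|\le Ch$. The first two terms of $g$ have total variation at most $C$, and the third has derivative bounded by $C/u$. So the variation of $g$ on $[h,1]$ is at most $C\log(2n)$.

For $j\ge2$, Lemma 1 shows that $k$ varies on $I_j$ by a factor of at most $1+C/j$. Since $y$ oscillates by at most $Ch$ there, replacing $k$ by a constant changes $D_jy$ by at most $Ch/j$. For constant $k$, the two weights have means $h/3$ apart. Consequently
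$$\Big|D_jy-\frac h3g(jh)\Big|\le Ch\Big(\frac1j+\operatorname{osc}_{I_j}g\Big).$$
Summing over $j$ shows that the first two terms on the right of (16) total at most $Ch\log(2n)$.

*Conclusion.* On $I_i$ we have $|e|\le|\alpha_i|+\operatorname{osc}_{I_i}\xi+|Pe|$. Here $\operatorname{osc}_{I_i}\xi\le Ch(1+m_i)$ and $|Pe|\le Nh\sum_{j\le i}m_j$. The resulting bound is nondecreasing in $i$, so
$$m_i\le Ch\log(2n)+Ch\sum_{j\le i}m_j.$$
If $Ch\le1/2$, we absorb the term $j=i$, and the discrete Gronwall inequality gives $m_n\le2Ce^{2C}h\log(2n)$. For each of the finitely many remaining $n$, the invertible matrix $\mathbf M$ does not depend on the sample and $|\mathbf u_i|\le1$. Enlarging the constant covers these cases. ∎

## D HIGH PROBABILITY BOUNDS

Let $\Gamma$ be the empirical distribution function of the uniform sample $F(v_1),\dots,F(v_n)$. Almost surely $\widehat F=\Gamma\circ F$. The Dvoretzky-Kiefer-Wolfowitz (DKW) inequality states that $\Pr(\sup_u|\Gamma(u)-u|>\epsilon)\le2e^{-2n\epsilon^2}$ (Massart, 1990). We also need a weighted version, which follows from a standard martingale argument (Shorack and Wellner, 1986).

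**Lemma 4.** *Let $S<N$ and $0<\epsilon\le1$. With probability at least $1-8e^{-n\sigma\epsilon^2/3}$, we have $|\Gamma(u)-u|\le2\epsilon\,\omega(u)$ for all $u\in[0,1]$.*

*Proof.* The process $(\Gamma(u)-u)/u$ is a reverse martingale, and $(\Gamma(u)-u)/(1-u)$ is a martingale. Apply Doob's inequality to their exponentials on $[\sigma,1]$ and $[0,\sigma]$ respectively. This bounds the probability of each of the events
$$\sup_{u\ge\sigma}\frac{|\Gamma(u)-u|}u>\epsilon,\qquad\sup_{u\le\sigma}\frac{|\Gamma(u)-u|}{1-u}>\frac{\epsilon\sigma}{1-\sigma}$$
by the Chernoff bound for $|\Gamma(\sigma)-\sigma|>\epsilon\sigma$, which is at most $2e^{-n\sigma\epsilon^2/3}$. Since $\sigma\le1/4$, the claim holds on $[0,1/2]$ outside these events. The interval $[1/2,1]$ is symmetric. ∎

## E PROOF OF THEOREM 1

Let $S<N$ and $\epsilon=\sqrt{3\log(8/\delta)/(n\sigma)}$. We show that $\sup|\widetilde\beta-\beta|\le14S\epsilon$ with probability at least $1-\delta$. This implies (9), because $14\sqrt3<25$. Both functions take values in $[0,1]$, so we may assume $\epsilon<1/14$.

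Work on the event of Lemma 4. For $a\le u$, the segment from $(u,a)$ to $(\Gamma(u),\Gamma(a))$ lies in the domain of $Y$. Since $\omega$ is $1$-Lipschitz, its value at either coordinate stays at least $1-2\epsilon\ge6/7$ times its initial value along the segment. Proposition 2 gives
$$|Y(\Gamma(u),\Gamma(a))-Y(u,a)|\le2\cdot3S\cdot2\epsilon\cdot\tfrac76=14S\epsilon.$$
Take $u=F(v)$ and $a=F(w)$, and integrate over $w$ in (7).

For $S=N$, use instead the Lipschitz property of $Y$ and the DKW inequality. In both cases (10) follows from Proposition 4. ∎

## F PROOF OF THEOREM 2

We choose convex position factors for which $\theta$ is steep, and then apply Le Cam's two-point method.

*The position factors.* For $\lambda\ge0$ let $c_s$ be proportional to $S+1-s+\lambda\mathbb 1_{s=1}$, for $s\le S$. These factors are convex, so Proposition 3 gives an efficient equilibrium for every $F$. Put $\tau=(1-u)/u$ and $t_s=\binom{N-2}{s-1}\tau^{s-1}$. By (12), $\theta$ as a function of $\tau$ is
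$$\Theta_\lambda(\tau)=\frac{A(\tau)}{H(\tau)+\lambda},\qquad A=\sum_{s\le S}(S-s)t_s,\qquad H=\sum_{s\le S}(S+1-s)t_s.$$

Evaluate at $\tau_0=2(S-1)/(N-S)$. There $t_s/t_{s+1}=s/((N-1-s)\tau_0)\le1/2$ for $s<S$, with equality at $s=S-1$. Hence $H\le4t_S$, $A\ge t_S/2$ and $\tau_0H'\ge(S-1)t_S$. For $\lambda_1=H(\tau_0)$,
$$\tau_0\big(2\Theta_{\lambda_1}'(\tau_0)-\Theta_0'(\tau_0)\big)=\frac{\tau_0AH'}{2H^2}\ge\frac{S-1}{64}\ge\frac S{128}.$$
So we can fix $\lambda\in\{0,\lambda_1\}$ with $\tau_0|\Theta_\lambda'(\tau_0)|\ge S/384$.

Let $u_0=1/(1+\tau_0)$ and $\nu=u_0(1-u_0)=\tau_0/(1+\tau_0)^2$. Since $\frac S{N-S}\le\tau_0\le\frac{2S}{N-S}$, we have $\nu\le2\sigma$. The chain rule gives $\nu|\theta'(u_0)|=\tau_0|\Theta_\lambda'(\tau_0)|$, and therefore
$$|\theta'(u_0)|\sqrt\nu\ge\frac S{384\sqrt{2\sigma}}\ge\frac\Lambda{544}.\tag{17}$$

*The distributions.* For $0<\zeta\le u_0/2$, let $F_u$ spread the masses $u-\zeta$, $\zeta$ and $1-u$ uniformly over $[0,\zeta]$, $[\zeta,\frac12]$ and $[\frac12,1]$. By (7), its bidding function at $1/2$ equals
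$$g(u)=\zeta\int_0^1Y(u,(u-\zeta)t)\,dt+\big(\tfrac12-\zeta\big)\int_0^1Y(u,u-\zeta t)\,dt.$$
The function $Y$ is continuously differentiable for $u>0$, and $Y(u,u)=1-\theta(u)$. So $g'(u_0)\to-\theta'(u_0)/2$ as $\zeta\to0$. Fix $\zeta$ with $|g'(u_0)|>|\theta'(u_0)|/3$, and let $\mathcal F=\{F_u:u_0\le u\le(1+u_0)/2\}$. These densities are uniformly bounded above and away from zero.

*Two hypotheses.* Let $d=\sqrt{\nu\log(1/(8\delta))/(2n)}$ and compare $F_{u_0}$ with $F_{u_0+d}$. Bounding the Kullback-Leibler divergence by the $\chi^2$ divergence,
$$n\,\mathrm{KL}(F_{u_0+d}\|F_{u_0})\le nd^2\Big(\frac1{u_0-\zeta}+\frac1{1-u_0}\Big)\le\frac{2nd^2}\nu=\log\frac1{8\delta}.$$
By the Bretagnolle-Huber inequality (Tsybakov, 2009, Lemma 2.6), the two error probabilities of any test sum to at least $\frac12e^{-n\mathrm{KL}}\ge4\delta$.

On the window $[\frac12,\frac12+n^{-3/4}]$, the two bidding functions are within $O(n^{-3/4})=o(d)$ of $g(u_0)$ and $g(u_0+d)$ respectively, because $Y$ is Lipschitz. For large $n$ they therefore differ by more than $|\theta'(u_0)|d/4$ throughout the window. Also, for large $n$, the sample meets the window with probability at least $1-\delta$ under either hypothesis.

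Suppose that under both hypotheses the estimator's error reaches $|\theta'(u_0)|d/8$ with probability less than $\delta$. Take a sample point in the window and select the hypothesis whose bid there is closer to the estimate. This test has both error probabilities below $2\delta$, a contradiction. Finally, $\log(1/(8\delta))\ge\frac14\log(1/\delta)$ for $\delta\le1/16$, so (17) gives
$$\frac{|\theta'(u_0)|\,d}8\ge\frac\Lambda{544\cdot8\sqrt8}\sqrt{\frac{\log(1/\delta)}n}\ge10^{-5}\Lambda\sqrt{\frac{\log(1/\delta)}n}.\qquad∎$$

## G PROOF OF THEOREM 3

In this appendix $Q$ stands for $\widehat Q$, and $C$ may also depend on $\sup f$. Fix a tick and a symmetric equilibrium, and let $b$ be the left-continuous quantile function of its bids.

**Lemma 5.** *For almost every $u$, the bid $b(u)$ is a best response for valuation $Q(u)$.*

*Proof.* Let $B$ and $B'$ be best responses for $v<v'$. Adding the two incentive inequalities shows that the average of $x$ over $J(B)$ is at most its average over $J(B')$. Since $x$ is strictly increasing, $B>B'$ forces both intervals to be the same single point. For two independent advertisers this has probability zero, as their ranks would coincide. So valuation and bid are comonotone, and their joint law is that of $(Q(u),b(u))$ with $u$ uniform. ∎

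The function $b^*=\beta\circ Q$ takes values in $[0,1]$ and is almost surely nondecreasing. Put
$$e=b^*-b,\qquad\epsilon=\sup|b^*-TQ|+\sup|\widehat F-F|.$$
Propositions 1 and 2 give $|TQ-\widetilde\beta(v_i)|\le C/n$ on $I_i$. By Theorem 1 and the DKW inequality, $\epsilon\le C\sqrt{\log(2/\delta)/n}$ with probability at least $1-\delta$. This event does not depend on the tick or the equilibrium. By Gronwall's inequality, it now suffices to prove that for almost every $u$,
$$|e(u)|\le C\Big(\epsilon+\sqrt\eta+\int_0^u|e|\Big).\tag{18}$$

By (1) and (5), the left derivative of $U_v$ satisfies $U_v'/k=(1-\theta)(v-Q)+(I-P)(TQ-b)$. Hence on $(0,1]$,
$$\big|U_v'/k-(1-\theta)(v-Q)-e+Pe\big|\le2\epsilon.\tag{19}$$

**Step 1: ranks outside pools.** Call $J(B)$ a *pool* if it has positive length. Let $\mathcal Z$ be the set of ranks in no pool. For $t\in\mathcal Z$ we have $J(b(t))=\{t\}$. Almost every $u\in\mathcal Z$ therefore maximizes $U_{Q(u)}$ over $\mathcal Z$, is a two-sided limit point of $\mathcal Z$, and is a point of differentiability of $Vb$. At such a point $U_{Q(u)}'(u)=0$, and (19) with $p\le N$ gives (18).

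From now on fix a pool $J=J(B)=[a,d]$, and set
$$h=d-a,\qquad\Delta=\epsilon+\sqrt\eta+\int_0^a|e|.$$
We show that $|e|\le C\Delta$ on $(a,d]$, which completes the proof of (18). On this interval $e$ is nondecreasing, and each $U_v$ is a polynomial of degree less than $N$. Let $v_-=Q(a+)$, $v_+=Q(d)$ and $U_\pm=U_{v_\pm}$. Since $Q$ is a step function, Lemma 5 shows that $B$ is a best response for both $v_-$ and $v_+$.

**Step 2: neighboring bids.** We prove two alternatives.

(a) Either $e\le C\Delta$ on $(a,d]$, or the average of $U_+$ over $J$ is at least $U_+(d)$.

(b) Either $e\ge-C\Delta$ on $(a,d]$, or the average of $U_-$ over $J$ is at least $U_-(a)$.

We use the following observation. For two adjacent intervals, not both points, the average of $U_v$ over the upper one minus its average over the lower one equals $\int\phi\,U_v'$. Here $\phi\ge0$ is the tent function on their union that equals $1$ at the common endpoint.

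For (a), if $B=1$ then $e\le0$. If $B<1$ and $\eta=0$, bids decreasing to $B$ give the second alternative. If $\eta>0$ and $J(B+\eta)$ is a point, the bid $B+\eta$ gives it.

In the remaining case $J(B+\eta)$ is a pool. Let $d_l$ be the right endpoint of $J(B+l\eta)$. Take the least $m\ge1$ such that $B+m\eta=1$ or $Q(d_{m+1})-Q(d_m)\le\sqrt\eta$. Then $J(B+m\eta)$ is a pool. Also $(m-1)\sqrt\eta\le1$, so $(m+1)\eta\le3\sqrt\eta$. If $B+m\eta=1$, then $e\le3\sqrt\eta$ on $(a,d]$.

Otherwise valuation $v=Q(d_m)$ weakly prefers $B+m\eta$ to $B+(m+1)\eta$. By the observation there is $t\in(d,d_{m+1}]$ with $U_v'(t)\le0$, and $v-Q(t)\ge-\sqrt\eta$. For $a<r\le t$, monotonicity of $b^*$ gives $e(r)\le e(t)+3\sqrt\eta$. Thus (19) yields
$$\Big(1-\int_a^tp(t,r)\,dr\Big)e(t)\le2\epsilon+4\sqrt\eta+N\int_0^a|e|.$$
The factor on the left is at least $1-\rho$. So $e(t)\le C\Delta$, and $e\le C\Delta$ on $(a,d]$.

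For (b), the cases $B=0$, $\eta=0$, and $J(B-\eta)$ a point are handled in the same way. In the remaining case let $a_l$ be the left endpoint of $J(B-l\eta)$. Take the least $m\ge1$ such that $B=m\eta$ or $Q(a_m+)-Q(a_{m+1}+)\le\sqrt\eta$. Again $J(B-m\eta)$ is a pool and $(m+1)\eta\le3\sqrt\eta$. If $B=m\eta$, then $e\ge-3\sqrt\eta$ on $(a,d]$.

Otherwise $v=Q(a_m+)$ weakly prefers $B-m\eta$ to $B-(m+1)\eta$. So there is $t\in(a_{m+1},a]$ with $U_v'(t)\ge0$, and $v-Q(t)\le\sqrt\eta$. Since $|Pe(t)|\le N\int_0^a|e|$, (19) gives $e(t)\ge-C\Delta$. On $(a,d]$ we have $e\ge e(t)-3\sqrt\eta$, which proves (b).

**Step 3: the upper bound.** For $\lambda\ge0$ and $t\in J$ define
$$W_\lambda(t)=\int_a^tK(t,r)(e(r)+\lambda)\,dr.$$
Since $v_-\le Q\le v_+$ on $(a,d]$, (19) implies
$$U_-'-C\Delta k\le W_0'\le U_+'+C\Delta k.\tag{20}$$
Let $\chi(t)=1-\int_a^tp(t,r)\,dr\in[1-\rho,1]$. Differentiating $W_\lambda$ and using the monotonicity of $e$ gives
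$$W_\lambda'=W_0'+\lambda\chi k,\qquad W_\lambda'\ge\chi k\,(e+\lambda).\tag{21}$$

Take $\lambda=C\Delta$ with a sufficiently large constant. Under the first alternative of (b), $e+\lambda\ge0$. Under the second, (20) and (21) give $W_\lambda\ge U_--U_-(a)$. In both cases $W_\lambda$ has a nonnegative average over $J$.

The function $W_\lambda$ is nonpositive as long as $e+\lambda\le0$, and by (21) it is nondecreasing afterwards. So $W_\lambda\le\max\{0,W_\lambda(d)\}$. If $W_\lambda(d)$ were negative, the average would be negative. Hence $W_\lambda$ attains its maximum at $d$.

By (a), we may assume that $Z=U_+(d)-U_+$ has a nonpositive average. By (20) and (21),
$$Z(t)\ge W_\lambda(d)-W_\lambda(t)-C\Delta hk(d)\ge-C\Delta hk(d).$$
Lemma 3 gives $U_+'(d)\le C\Delta k(d)$. Then (20), and (21) with $\lambda=0$, give $e(d)\le C\Delta$. Thus $e\le C\Delta$ on $(a,d]$ in all cases.

**Step 4: the lower bound.** By (b), we may assume that $Z=U_-(a)-U_-$ has a nonpositive average. By (20), Step 3 and $K(t,r)\le k(d)$,
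$$Z\ge-W_0-C\Delta hk(d)\ge-C\Delta hk(d).$$
Lemma 3 gives $|U_-'|\le C\Delta k(d)$ on $(a,d]$, and then (20) gives
$$k(t)e(t)\ge-C\Delta k(d)+\int_a^tL(t,r)e(r)\,dr.$$
Since $L(t,r)\le L(r,r)\le Nk(r)$, the negative part of $e$ satisfies $k(t)e^-(t)\le C\Delta k(d)+N\int_a^tke^-$. Gronwall's inequality and Step 3 yield
$$k(t)|e(t)|\le C\Delta k(d),\qquad a<t\le d.\tag{22}$$
If $a\ge d/2$, Lemma 1 gives $k(d)\le Ck(a)$. The same holds if $S=N$, because then $k(0)>0$. In these cases (22) is the desired bound.

Finally let $S<N$ and $a<d/2$, so that $a<h$. By (22) and $L(d,r)\le Nk(r)$, both $|e(d)|$ and $|Pe(d)|$ are at most $C\Delta$. Evaluating (19) at $d$ with $v=v_-$ then gives $v_+-v_-\le C\Delta$. All valuations in the pool lie in $[v_-,v_+]$, so
$$a<h\le(v_+-v_-)\sup f+2\epsilon\le C\Delta.$$
Since $b\le B$ on $(0,d]$, we have $U_-'\le x'(v_--B)$ on $(a,d]$. The average of $U_-$ is at least $U_-(a)$, which forces $v_-\ge B$. Using (5) and $\theta(a)\le Na$, we obtain
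$$b^*(a+)\ge(1-\theta(a))v_--\epsilon\ge B-Na-\epsilon\ge B-C\Delta.$$
As $e$ is nondecreasing on $(a,d]$, we have $e\ge-C\Delta$ there. This proves (18) and the theorem. ∎
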